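# RootPipe: Enough Staleness and Migration Make the Cost of Bounded Stragglers Independent of Pipeline Depth

Claude

*Autonomous unpublished manuscript*

***Abstract*—In an $S$-stage training pipeline with a fixed partition, one GPU-second lost to interference can waste $S$ GPU-seconds. Systems respond by keeping more minibatches in flight and by migrating model state at run time. This article studies when these remedies remove the dependence on $S$ under worst-case interference. We consider one-forward-one-backward (1F1B) pipelines with equal, divisible stages, background migration, bounded transfer latency, slowdowns of at most $\kappa$, and memory headroom $\mu\le1$. Let $b$ be the staleness added per stage and $\rho$ the number of stages that a link can migrate per iteration. We propose RootPipe, a deterministic online re-partition policy. If $b$ covers the latency and $b\rho$ exceeds a constant depending only on $\kappa$ and $\mu$, RootPipe loses at most $75(1+(\kappa-1)/\mu)$ times the compute taken by interference, apart from a one-time additive term, *at every depth*. For deep pipelines this factor is optimal among deterministic online policies, up to an absolute constant. Conversely, if $b\rho<2(1-\kappa^{-1/2})^2$, the factor is $\Omega(S)$ for every deterministic policy, even one with perfect forecasts over a fixed horizon.**

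***Index Terms*—Pipelined training, stragglers, model re-partition, staleness, online algorithms, worst-case analysis.**

## I. Introduction

Pipeline parallelism ties the progress of each worker to that of its neighbors, so a delay at one GPU eventually reaches all of them. Li et al. report that a single straggling GPU roughly doubles the training time of standard frameworks [1]. In production traces, Lin et al. attribute the waste of 10.4% of allocated GPU hours to stragglers of various causes. In the most affected jobs, fewer than 3% of the workers were responsible [2].

Two remedies are available. A pipeline can keep more minibatches in flight, which lets stages drift apart and, in asynchronous training [3], increases *staleness*. It can also *re-partition* the model, moving work away from slow devices. DynPipe [4] brings staleness and re-partition into one design. It plans for end-to-end training time, predicts the effect of interference, and hides migration in spare network bandwidth. Its resilience is demonstrated experimentally.

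This article addresses the question behind that design: *can a deep pipeline lose only about as much compute as interference takes from it?* We call the worst-case ratio between the two the *amplification*. It is 1 for perfectly pooled capacity and at least $S$ for a fixed partition. We know of no earlier sublinear bound when migration is rate-limited.

There are three obstacles to a depth-independent bound. First, stragglers may move before a migration finishes, so the partition may never be balanced. Second, interference can act on all of the roughly $\log S$ spatial scales at once, and the responses share the same buffers and links. Third, the limits on memory, bandwidth and staleness must hold everywhere and at all times.

RootPipe overcomes these obstacles with feedback through the square root of the pipeline's Laplacian. In the model of Section II, which has equal divisible stages and bounded slowdowns, our contributions are as follows.

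- **Depth-independent amplification.** Once the product of migration rate and per-stage staleness, net of latency, exceeds an explicit constant, RootPipe has amplification $O(1+(\kappa-1)/\mu)$. It needs no statistical assumption and observes only how fast its own stages have run (Theorem 1).
- **A transition to linear amplification.** Below a second explicit constant, an adversary that slows $O(1)$ workers on average removes a constant fraction of the whole pipeline's throughput. This holds for every deterministic policy with a fixed forecast horizon (Theorem 2).
- **Optimality.** Whatever the staleness and migration rate, every deterministic online policy has amplification $\Omega(\min\{S,\,1+(\kappa-1)/\mu\})$. In particular, bounded slowdown and positive memory headroom are both necessary (Theorem 3).

## II. Background and Motivation

### A. Pipelined Training Under Interference

There are $S\ge2$ stages and $S$ workers arranged in a line. The unit of time is one iteration of the undisturbed pipeline.

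*Assumption 1 (Equal, Divisible Stages):* The model is the interval $[0,S]$, and stage $j$ is $[j-1,j]$. A forward and a backward pass of a stage each need positive work, and together need one unit. Worker $i$ holds the slice $[x_{i-1}(t),x_i(t)]$, where $0=x_0\le\dots\le x_S=S$ and $x_i(0)=i$. A stage that meets several slices is sharded among their workers without overhead.

*Assumption 2 (Bounded Slowdown):* Worker $i$ has an arbitrary measurable speed $c_i(t)\in[1/\kappa,1]$, where $\kappa>1$. Let $h_{ij}(t)$ be the length of its shard of stage $j$. The rates $s_j(t)\ge0$ at which the stages work satisfy

$$\sum_j h_{ij}(t)\,s_j(t)\le c_i(t)\qquad\text{for every } i. \tag{1}$$

*Assumption 3 (Limited Memory and Migration):* Every slice has length at most $1+\mu$, where $0<\mu\le1$. Every cut $x_i(t)$ is $\rho$-Lipschitz in $t$. Migration runs in the background and does not interrupt computation.

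*Assumption 4 (1F1B Schedule):* Fix integers $q_1\ge\dots\ge q_S=1$. At time 0, stage $j$ has completed and delivered its first $q_j$ forward passes. It then executes rounds $m=1,2,\dots$, where round $m$ is backward pass $m$ followed by forward pass $m+q_j$. A backward pass needs the corresponding output of stage $j+1$, and a forward pass needs that of stage $j-1$, when these stages exist. Each output arrives within time $\lambda$ of its production.

Assumptions 1 and 3 idealize the intra-stage parallelism and transparent migration of [4]. Assumption 2 covers GPU sharing, for which [4] measures slowdowns between 1.1 and 3.2. In Assumption 4, the maximum staleness is $K=q_1-1$. The *uniform schedule* $q_j=1+b(S-j)$ adds staleness $b$ per stage, and $b=1$ is the schedule of [3], [4].

### B. Amplification

Let $n_j(t)=\int_0^t s_j$ be the progress of stage $j$, and let $n(t)=\min_j n_j(t)$. The compute taken by interference is

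$$I(t)=\int_0^t\sum_i\bigl(1-c_i(\tau)\bigr)\,d\tau .$$

A deterministic *policy* chooses the cuts and the rates. It has *lookahead* $\tau_0$ if its cuts on $[0,t]$ depend on the speeds only through their values on $[0,t+\tau_0)$. It is *online* if $\tau_0=0$.

The *amplification* $\mathcal A$ of a policy is the infimum of the numbers $A$ for which some constant $B$ satisfies

$$n(t)\ge t-A\,\frac{I(t)}{S}-B$$

for all times, speeds and admissible latencies. Consequently, if some interference pattern has $\limsup n(t)/t\le\vartheta$ and $\limsup I(t)/t\le\iota$, then

$$\mathcal A\ge(1-\vartheta)S/\iota. \tag{2}$$

Slowing all workers gives $\mathcal A\ge1$ for every policy. Slowing one worker gives $\mathcal A\ge S$ for the fixed partition. Throughout, we write

$$\sigma=1-\frac1\kappa,\qquad \Gamma=1+\frac{\kappa-1}{\mu}\ \ge\ \kappa .$$

### C. Motivation

The following heuristics explain the design. The proofs do not rely on them.

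*1) Buffers Buy Time for Migration:* Suppose that $w$ adjacent workers slow down. The buffers of the nearest $w$ stages absorb the deficit for a time of order $bw$. Re-balancing displaces cuts by a distance of order $w$, which takes time of order $w/\rho$. The ratio of these times is $b\rho$ at every scale.

*2) The Reaction Time Should Be Proportional to the Scale:* A much faster reaction exceeds the bandwidth, and a much slower one exhausts the buffers. Feedback through the Laplacian, as in diffusive balancing, reacts in time of order $w^2$. Feedback through its square root reacts in time of order $w$.

*3) Linear Feedback Is Not Enough:* Under square-root feedback, the migration traffic contains a Hilbert transform of the interference. This transform can reach order $\log S$ on a bounded input. RootPipe therefore reacts to a slight overestimate of the interference, chosen so that its transform is bounded.

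## III. System Design

RootPipe has an execution engine, which turns capacity shares into a partition, and a controller, which updates the shares once per epoch.

### A. Execution Engine

Let $a_j(t)>0$ be the *share* of stage $j$, with $\sum_ja_j(t)=S$. Let $Y_t:[0,S]\to[0,S]$ be the increasing piecewise linear bijection with slope $a_j(t)$ on stage $j$. The cuts are $x_i(t)=Y_t^{-1}(i)$.

A stage is *waiting* if the input of its next pass has not arrived. Every other stage runs at rate

$$s_j(t)=a_j(t)\min\{c_i(t):h_{ij}(t)>0\}. \tag{3}$$

These rates satisfy (1), because $\sum_jh_{ij}a_j=Y_t(x_i)-Y_t(x_{i-1})=1$.

The engine reports the relative slowdown $\ell_j(t)=1-s_j(t)/a_j(t)$ of each running stage, and $\ell_j(t)=0$ for a waiting stage. Thus $0\le\ell_j\le\sigma$. The controller needs no other information about competing tasks.

### B. Square-Root Feedback

For $v\in\mathbb R^S$, let $(\nabla v)_j=v_{j+1}-v_j$ for $1\le j<S$. Let $L=\nabla^{\mathsf T}\nabla$ be the Laplacian of the path, and define

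$$\Lambda=L^{1/2},\qquad (Hv)_j=\sum_{l=1}^j(\Lambda v)_l\quad(0\le j\le S).$$

The controller keeps a vector $u$ of *virtual lags* and requests the shares $\mathbf 1+\Lambda u$. They sum to $S$, and they give $Y(j)=j+(Hu)_j$.

### C. Adaptive Re-Partition

Write $\hat b=b-2-4\lambda$. The parameters, none of which depends on $S$, are

$$G=2(\kappa-1),\quad D=G-\sigma,\quad \nu=\frac{G}{4\Gamma},\quad \beta=4\sqrt\kappa\,G,\quad R=G(5+\ln\Gamma),$$

$$\varepsilon=\frac1{128\Gamma},\qquad \theta=\frac{\hat b}{3\beta},\qquad \Delta=\varepsilon\theta .$$

They satisfy

$$G=2\kappa\sigma,\qquad D=\sigma(1+G),\qquad \nu\le\tfrac12\min\{\sigma,\mu\}. \tag{4}$$

Epoch $k$ is the time interval $[k\Delta,(k+1)\Delta]$.

> **Algorithm 1: RootPipe.**
>
> Set $u^0=0$ and $a^{-1}=\mathbf 1$. For $k=0,1,2,\dots$:
>
> 1. Set $g^k=\Lambda u^k$ and $a^k=\mathbf 1+g^k$.
> 2. During epoch $k$, move the shares linearly from $a^{k-1}$ to $a^k$. Let $\ell_j^k$ be the average of $\ell_j(t)$ over the epoch, and set $d_j^k=\ell_j^k\max\{a_j^{k-1},a_j^k\}$.
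> 3. Call stage $j$ *squeezed* if $g_j^k\le-\nu/2$. Call it *taut* if $|u_j^k-u_{j'}^k|\ge\beta/2$ for a neighbor $j'$.
> 4. Set $f_j^k=D$ if $j$ is squeezed or taut. Otherwise set $f_j^k=\max\{d_j^k,\ g_j^k-\sigma\}$.
> 5. Let $e^k$ minimize $\sum_je_j$ subject to $f_j^k\le e_j\le D$ for all $j$ and $\|He\|_\infty\le R$.
> 6. Set $z^k=e^k-g^k$ and $u^{k+1}=u^k+\varepsilon z^k$.

Step 4 charges the largest possible loss $D$ to any stage that is near its memory or buffer limit. Step 5 is a linear program in $S$ variables, which raises the charges until the migration fits the bandwidth. The charges are only bookkeeping: the engine keeps running every stage whose input is available.

## IV. End-to-End Guarantee

### A. Progress Under Arbitrary Interference

Our main result follows. Its proof is in Appendix A.

**Theorem 1:** *Under Assumptions 1–4, use the uniform schedule with an integer $b$ such that*

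$$(b-2-4\lambda)\,\rho\ \ge\ 100\,\kappa(\kappa-1)^2(9+\ln\Gamma). \tag{5}$$

*Then RootPipe is an online policy that respects the memory and migration limits. For every $S\ge2$, every interference pattern and every $t\ge0$,*

$$n(t)\ \ge\ t-75\,\Gamma\,\frac{I(t)}{S}-K. \tag{6}$$

*In particular, $\mathcal A\le75\Gamma$.*

The bound depends on the interference only through its total amount. It is the same whether the stragglers are persistent or brief, clustered or scattered, or chosen in response to the policy.

Condition (5) does not involve $S$. Any fixed positive migration rate therefore suffices at all depths, provided that the staleness is a large enough constant multiple of the usual $S-1$.

*Remark:* The theorem also holds with $m$ stages per worker, for any integer $m\ge1$. In that case at most one stage per cut is sharded, and the others reside whole on one worker. Give each of $N=S/m$ workers capacity $mc_i(t)$ and memory $(1+\mu)m$, and put $x_i=Y_t^{-1}(im)$. The only change to the proof is that a slice meets at most $2m+1\le3m$ stages in Lemma 4. Thus (6) holds with $I(t)/N$ in place of $I(t)/S$.

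### B. Time to Accuracy

With weight stashing [3], forward pass $m+q_j$ of stage $j$ uses that stage's weights after exactly $m$ updates. The training iterates are therefore determined by the schedule and the data. They do not depend on the speeds or the partition. Substituting into (6) gives the following statement.

**Corollary 1:** *In the setting of Theorem 1, suppose that training with stage-wise delays $b(S-j)$ reaches its target after $T$ updates. Let $0\le p<1/(75\Gamma)$ and*

$$t^*=\frac{T+K}{1-75\Gamma p}.$$

*If $I(t^*)\le pSt^*$, then RootPipe reaches the target by time $t^*$.*

Any convergence bound for these fixed delays thus becomes a wall-clock bound under adversarial interference.

## V. Limits of Runtime Adjustment

### A. Too Little Staleness or Migration

When $b\rho$ is small, a group of stragglers can travel along the pipeline too fast for migration to follow and too slowly for the buffers to absorb. The next theorem is proved in Appendix B.

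**Theorem 2:** *Fix $\kappa>1$, $b>0$, $\rho\ge0$, $\tau_0\ge0$ and $\zeta>0$. There are constants $N_0$ and $S_0$, depending only on these parameters, with the following property. Let Assumptions 1–4 hold with $S\ge S_0$ and $K\le bS$. For every deterministic policy with lookahead $\tau_0$, some interference pattern slows at most $N_0$ workers on long-run average and forces*

$$\limsup_{t\to\infty}\frac{n(t)}t\le\Bigl(\kappa^{-1/2}+\sqrt{b\rho/2}\Bigr)^2+\zeta .$$

*Consequently, $\mathcal A=\Omega(S)$ whenever*

$$b\rho<2\bigl(1-\kappa^{-1/2}\bigr)^2. \tag{7}$$

The theorem allows the staleness to be distributed over the stages in any way. For example, take $b=1$ and $\kappa=3.2$. Then (7) holds whenever moving one stage across a link takes at least three iterations. In that regime, even a perfect interference predictor with a fixed horizon leaves the amplification linear in $S$.

The right side of (7) is at least $(\kappa-1)^2/(2\kappa^2)$. For $b\ge4+8\lambda$, Theorems 1 and 2 therefore locate the change from linear to bounded amplification within a factor $O(\kappa^3(1+\ln\Gamma))$ in $b\rho$. When $\kappa$ and $\Gamma$ are bounded, it occurs at $b\rho=\Theta((\kappa-1)^2)$.

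### B. Optimal Amplification

The factor $\Gamma$ in Theorem 1 cannot be improved. The proof is in Appendix C.

**Theorem 3:** *Under Assumptions 1–4, for every schedule and every finite $\rho$, every deterministic online policy has*

$$\mathcal A\ge\frac{\min\{S,\Gamma\}}{129}.$$

Hence, under (5) and for $S\ge\Gamma$, the best deterministic online amplification is $\Theta(1+(\kappa-1)/\mu)$, with absolute implied constants.

## VI. Related Work

*Straggler-Resilient Pipelines:* DynPipe [4] is the closest work and supplies the setting. ElasticPipe [5] and Malleus [1] also re-balance around stragglers. Malleus optimizes a plan for the currently measured speeds and re-plans when they change. PipeLive [6] provides live reconfiguration for inference. On the scheduling side, Adaptra [7] uses differences in warm-up counts to absorb communication delays, which is the kind of slack measured by our $b$. Liu et al. [8] handle runtime variability by dispatching passes according to readiness. Convergence analyses such as [4], [9] bound the number of updates and complement Corollary 1.

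*Queues and Load Balancing:* For independent, identically distributed service times, throughput bounded away from zero in long tandem lines is studied through last-passage percolation [10]. The sharp tail condition for linear growth of last-passage times was found recently [11]. Those results depend on independence. Diffusive balancing [12] has been analyzed with changing machine speeds [13], but without the dependencies of a pipeline. Our quadratic potential follows the drift method of [14], [15]. The design of translation-invariant feedback by Fourier analysis is developed in [16].

*Harmonic Analysis:* The kernel of the discrete square-root Laplacian is known [17], and $H$ is the Riesz–Titchmarsh discrete Hilbert transform. Lemma 2 adapts the classical technique of bounded analytic cutoffs, as in Havin's lemma (see [18]). Mapping a strip conformally for such a purpose appears in work on analytic capacity [19]. Our view of buffering and migration as two complementary directions in space-time was suggested by the covering of small planar sets by two families of Lipschitz strips [20].

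## VII. Conclusion

For 1F1B pipelines with equal divisible stages and bounded slowdowns, the product of staleness and migration rate separates two regimes. When it is small, every deterministic online policy amplifies interference by a factor linear in the depth. When it is large and the staleness covers the latency, RootPipe achieves a depth-independent factor, which is optimal up to a constant for deep pipelines.

These are theoretical results with unoptimized constants, and $75\Gamma$ is below $S$ only for very deep pipelines. The model omits sharding overhead. It also treats $\rho$ as given, so any growth of stashed state with $b$ must be included when $\rho$ is measured. We have not determined the amplification between conditions (5) and (7).

## Appendix A: Proof of Theorem 1

We show that the linear program adds little to the charges (Lemma 2) and that all hard limits hold (Lemma 3). A potential argument bounds the virtual lags by the interference (Lemma 4). Finally, we compare the real pipeline with the virtual one (Lemma 5).

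### A. The Operators

Extend $v\in\mathbb R^S$ to $\mathbb Z$ by $v_{1-j}=v_j$ and $v_{j+2S}=v_j$.

**Lemma 1:** *The following statements hold.*

- *(a) $\Lambda$ is symmetric, $0\preceq\Lambda\preceq2\,\mathrm{Id}$, and $\Lambda\mathbf 1=0$. Moreover, $\|\Lambda v\|_2=\|\nabla v\|_2$ and $(H\Lambda v)_j=-(\nabla v)_j$ for $1\le j<S$.*
- *(b) $(\Lambda v)_j=\sum_l w_{jl}(v_j-v_l)$, with $w_{jl}\ge0$ and $\sum_lw_{jl}\le2$.*
- *(c) $\|\nabla(v-\varepsilon\Lambda v)\|_\infty\le\|\nabla v\|_\infty$ for $0\le\varepsilon\le1/2$.*
- *(d) $\displaystyle (Hv)_j=\frac1\pi\sum_{l\ge1}\frac{v_{j+1-l}-v_{j+l}}{l-1/2}$.*

*Proof:* The vectors $(\cos(\xi(j-\frac12)))_j$, for $\xi=\pi m/S$ and $0\le m<S$, form an eigenbasis of $L$ with eigenvalues $4\sin^2(\xi/2)$. Part (a) follows from this, from $\Lambda^2=\nabla^{\mathsf T}\nabla$, and from the telescoping identity $\sum_{l\le j}(Lv)_l=v_j-v_{j+1}$.

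For $l\ne0$, put $\omega_l=1/(\pi(l^2-\frac14))$. Then $\sum_{l\ne0}\omega_l=4/\pi<2$, and the Fourier series of $|\sin|$ gives

$$2|\sin(\xi/2)|=\sum_{l\ne0}\omega_l(1-\cos l\xi).$$

Checking on the eigenbasis, we obtain

$$(\Lambda v)_j=\sum_{l\ne0}\omega_l(v_j-v_{j+l}). \tag{8}$$

This proves (b). It also shows that $v-\varepsilon\Lambda v$ is a convex combination of translates of the extended vector. Since the extension preserves $\|\nabla v\|_\infty$, part (c) follows.

The series in (d) converges because its numerators are periodic with mean zero. It vanishes for $j=0$. With $\gamma_l=2v_j-v_{j-l}-v_{j+l}$, its increment from $j-1$ to $j$ is

$$\frac1\pi\sum_{l\ge1}\frac{\gamma_l-\gamma_{l-1}}{l-1/2}=\sum_{l\ge1}\omega_l\gamma_l=(\Lambda v)_j,$$

by summation by parts and (8). This proves (d). ∎

### B. A Majorant With Bounded Transform

**Lemma 2:** *Let $0<\delta\le1/32$ and $f\in[0,D]^S$. There is a vector $e$ with $f_j\le e_j\le D$ for all $j$ such that*

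$$\sum_je_j\le(1+\delta)\sum_jf_j,\qquad \|He\|_\infty\le D\Bigl(\tfrac23\ln(1+2/\delta)+2\Bigr).$$

*Proof:* By scaling, assume $D=1$.

*Step 1: a bounded analytic function on a strip.* Let $r=1/(1+\delta)$ and $\Sigma=\{w:0\le\operatorname{Re}w\le1\}$. Define

$$\phi(w)=\frac{\arctan\bigl(r\tan(\pi w/4)\bigr)}{\arctan r}.$$

The function $\tan(\pi w/4)$ maps $\Sigma$ into the closed right half of the unit disc, and maps the imaginary axis into itself. For $|\xi|\le r$,

$$\operatorname{Re}\arctan\xi=\tfrac12\arctan\frac{2\operatorname{Re}\xi}{1-|\xi|^2},\qquad |\arctan\xi|\le\operatorname{artanh}r=\tfrac12\ln(1+2/\delta).$$

Hence $0\le\operatorname{Re}\phi\le1$ on $\Sigma$, and $\operatorname{Re}\phi=0$ on the imaginary axis. The bounded harmonic function $\operatorname{Re}\phi(w)-\operatorname{Re}w$ is thus nonpositive on both boundary lines. The maximum principle for bounded harmonic functions on a strip gives

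$$0\le\operatorname{Re}\phi(w)\le\operatorname{Re}w\qquad(w\in\Sigma). \tag{9}$$

By concavity, $\arctan r\ge\pi r/4$. Therefore

$$|\phi|\le\frac{2(1+\delta)}\pi\ln(1+2/\delta)\le B_0:=\tfrac23\ln(1+2/\delta)\quad\text{on }\Sigma .$$

Also $\phi(1)=1$. For real $w\in[0,1]$, writing $y=\tan(\pi w/4)$,

$$\phi'(w)=\frac{\pi r/4}{\arctan r}\cdot\frac{1+y^2}{1+r^2y^2}\le\frac2{1+r^2}\le\frac1r=1+\delta. \tag{10}$$

*Step 2: a majorant on the circle.* Let $F$ be the even, $2S$-periodic step function equal to $f_j$ on $(j-1,j)$, and let $\bar f$ be its mean. Identify $x\in\mathbb R$ with the point $\exp(\mathrm i\pi x/S)$ of the unit circle. Let $W$ be the analytic function on the disc whose real part is the Poisson integral of $1-F$, normalized by $W(0)=1-\bar f$. It takes values in $\Sigma$ and satisfies $W(\bar\xi)=\overline{W(\xi)}$.

Let $E$ be the boundary function of $1-\operatorname{Re}\phi(W)$. It is even, and (9) gives $F\le E\le1$ almost everywhere. By the mean value property and (10), its mean is

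$$1-\phi(1-\bar f)\le(1+\delta)\bar f .$$

Its conjugate function is $\tilde E=-\operatorname{Im}\phi(W)$, so $|\tilde E|\le B_0$.

*Step 3: discretization.* Put $e_j=\int_{j-1}^jE$. It remains to bound $He$. We use the standard representation of the conjugate of a bounded periodic function [21], valid almost everywhere as an improper integral:

$$\tilde E(x)=\frac1\pi\int_0^\infty\frac{E(x-s)-E(x+s)}s\,ds .$$

The Hilbert transform of the indicator of $[-\frac12,\frac12]$ is $\chi/\pi$, where $\chi(s)=\ln\bigl|\frac{s+1/2}{s-1/2}\bigr|$. Hence

$$\int_{j-1/2}^{j+1/2}\tilde E=\frac1\pi\int_0^\infty\bigl(E(j-s)-E(j+s)\bigr)\chi(s)\,ds .$$

By Lemma 1(d), $(He)_j$ equals the right side with $\chi(s)$ replaced by $\chi_0(s)=1/(\lceil s\rceil-\frac12)$.

On $(0,1)$, both kernels are positive, and their integrals are $\frac32\ln3$ and $2$. On $(l-1,l)$ with $l\ge2$, both lie between $\chi(l)$ and $\chi(l-1)$. Since $\chi(1)=\ln3$,

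$$\int_0^\infty|\chi-\chi_0|\le2+\tfrac52\ln3<2\pi .$$

As $|E(j-s)-E(j+s)|\le1$, we conclude that $|(He)_j|\le B_0+2$. ∎

From now on, let $\delta=1/(32\Gamma)$. We have $\frac23\ln(65\Gamma)+2\le5+\ln\Gamma$ and $D\le G$. So whenever $f^k\in[0,D]^S$, the program in Step 5 of Algorithm 1 is feasible and

$$\sum_je_j^k\le(1+\delta)\sum_jf_j^k. \tag{11}$$

### C. The Hard Limits

**Lemma 3:** *For all $k\ge0$ and all $j$,*

$$-\nu\le g_j^k\le G,\qquad \|\nabla u^k\|_\infty\le\beta,\qquad |a_j^k-a_j^{k-1}|\le\nu/2. \tag{12}$$

*Moreover, $f^k\in[0,D]^S$, $-\sigma\le z_j^k\le G$, and the cuts satisfy Assumption 3.*

*Proof:* The bounds (12) hold for $k=0$. Assume them up to $k$, and omit the superscript $k$.

By (4), $0\le d_j\le\sigma(1+G)=D$ and $g_j-\sigma\le D$. Hence, for every stage,

$$0\le\max\{d_j,\,g_j-\sigma\}\le f_j\le e_j\le D .$$

It follows that

$$-\sigma\le z_j\le D-g_j\le D+\nu\le G. \tag{13}$$

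Any two coordinates of $z$ thus differ by at most $G+\nu\le2G$. Since $g^{k+1}=g+\varepsilon\Lambda z$, Lemma 1(b) gives

$$|g_j^{k+1}-g_j|\le4\varepsilon G\le\nu/2 .$$

*Upper bound on $g$.* By (13), $z_j-z_l\le G-g_j$ for every $l$. So $g_j^{k+1}\le g_j+2\varepsilon(G-g_j)\le G$.

*Lower bound on $g$.* If $j$ is not squeezed, then $g_j^{k+1}\ge-\nu/2-\nu/2=-\nu$. If it is squeezed, then $z_j=D-g_j$, so $z_j-z_l\ge-(g_j+\nu)$ for every $l$. In that case

$$g_j^{k+1}\ge g_j-2\varepsilon(g_j+\nu)\ge-\nu .$$

*Bound on $\nabla u$.* If $|(\nabla u)_j|<\beta/2$, this difference changes by at most $2\varepsilon G\le\beta/2$. Otherwise stages $j$ and $j+1$ are both taut, so $e_j=e_{j+1}=D$. Then

$$(\nabla u^{k+1})_j=\bigl(\nabla(u-\varepsilon\Lambda u)\bigr)_j,$$

which is at most $\beta$ in absolute value by Lemma 1(c). This completes the induction.

*Memory.* All slopes of $Y_t$ are at least $1-\nu\ge1/2$. Each slice therefore has length at most $1/(1-\nu)\le1+2\nu\le1+\mu$.

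*Migration.* Nothing moves in epoch 0. During epoch $k+1$, each value $Y_t(j)$ with $1\le j<S$ changes linearly by

$$\varepsilon(Hz^k)_j=\varepsilon\bigl((He^k)_j+(\nabla u^k)_j\bigr).$$

Its speed is at most $(R+\beta)/\theta$. By interpolation, the same holds at every point of $[0,S]$. Since the slopes are at least $1/2$, the speed of each cut $Y_t^{-1}(i)$ is at most

$$\frac{2(R+\beta)}\theta=\frac{6\beta(R+\beta)}{\hat b}\le\frac{96\,\kappa(\kappa-1)^2(9+\ln\Gamma)}{\hat b}\le\rho,$$

where the last step is (5). ∎

### D. The Total Virtual Lag

**Lemma 4:** *For every $k\ge0$, $\ \theta\sum_ju_j^k\le75\,\Gamma\,I(k\Delta)$.*

*Proof:* Let $\Phi^k=\frac12\langle u^k,\Lambda u^k\rangle\ge0$. Omitting the superscript $k$ and using $\Lambda\preceq2\,\mathrm{Id}$,

$$\frac{\Phi^{k+1}-\Phi^k}\varepsilon=\langle g,z\rangle+\frac\varepsilon2\langle z,\Lambda z\rangle\le\langle g,e\rangle-\|g\|_2^2+2\varepsilon\|g\|_2^2+2\varepsilon\|e\|_2^2 .$$

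By (11), $g_j\le G$ and $f_j\le e_j\le G$,

$$\langle g,e-f\rangle\le G\delta\sum_jf_j=\frac\nu8\sum_jf_j,\qquad 2\varepsilon\|e\|_2^2\le4\varepsilon G\sum_jf_j=\frac\nu8\sum_jf_j .$$

With $Q_j=(g_j+\nu/2)f_j-g_j^2$, we obtain

$$\frac{\Phi^{k+1}-\Phi^k}\varepsilon+\frac\nu4\sum_jf_j\le2\varepsilon\|g\|_2^2+\sum_jQ_j. \tag{14}$$

We claim that

$$Q_j\le-\frac3{8\kappa}g_j^2+\frac32G\ell_j+\frac{G^2}2\,\mathbf 1\{j\text{ is taut}\}. \tag{15}$$

There are four cases.

1. *Stage $j$ is squeezed.* Then $g_j+\nu/2\le0$, so $Q_j\le-g_j^2$.
2. *Stage $j$ is taut.* Then $f_j=D$, so $Q_j\le-\frac12g_j^2+\frac12D(D+\nu)\le-\frac12g_j^2+\frac12G^2$.
3. *$f_j=g_j-\sigma$.* Then $\sigma\le g_j\le G=2\kappa\sigma$, so
$$Q_j\le-(\sigma-\nu/2)g_j\le-\tfrac34\sigma g_j\le-\tfrac3{8\kappa}g_j^2 .$$
4. *$f_j=d_j$.* First, $\frac\nu2d_j\le\frac\sigma4(1+G)\ell_j\le\frac14G\ell_j$, which suffices if $g_j\le0$. If $g_j>0$, then (12) gives $d_j\le\ell_j(g_j+\frac54)$. As $\ell_j\le\sigma$,
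$$g_jd_j-g_j^2\le\tfrac54G\ell_j-g_j^2/\kappa .$$

This proves (15).

By Lemma 1(a), $\|\nabla u\|_2=\|g\|_2$. So at most $4\|g\|_2^2/\beta^2$ edges have $|(\nabla u)_j|\ge\beta/2$, and at most $8\|g\|_2^2/\beta^2$ stages are taut. The last terms in (15) therefore sum to at most

$$\frac{4G^2}{\beta^2}\|g\|_2^2=\frac{\|g\|_2^2}{4\kappa}.$$

Since $2\varepsilon\le1/(8\kappa)$, the total coefficient of $\|g\|_2^2$ in (14) is nonpositive. Hence

$$\frac{\Phi^{k+1}-\Phi^k}\varepsilon+\frac\nu4\sum_jf_j^k\le\frac32G\sum_j\ell_j^k .$$

Sum over the epochs, using $\Phi^0=0$, $G/\nu=4\Gamma$ and (11). This gives

$$\sum_{l<k}\sum_je_j^l\le25\,\Gamma\sum_{l<k}\sum_j\ell_j^l .$$

A slice has length at most 2, so it contains shards of at most three stages. By (3), $\sum_j\ell_j(t)\le3\sum_i(1-c_i(t))$. Thus $\Delta\sum_{l<k}\sum_j\ell_j^l\le3I(k\Delta)$.

Finally, $\sum_jg_j^l=0$ implies $\theta\sum_ju_j^k=\Delta\sum_{l<k}\sum_je_j^l$, and the lemma follows. ∎

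### E. From Virtual to Real Progress

Define the continuous *virtual progress* $P_j$ as follows. For $t\le0$, let $P_j(t)=t$. During epoch $k$, let $P_j$ have slope $1-z_j^k=a_j^k-e_j^k$. Then $P_j(k\Delta)=k\Delta-\theta u_j^k$.

Put $n_j(t)=0$ for $t\le0$, and let $\tilde n_j=n_j+b(S-j)/2$.

**Lemma 5:** *For all $j$ and $t$, $\ \tilde n_j(t)\ge P_j(t)-3G\Delta$.*

*Proof:* We first establish three facts.

*(i) If stage $j$ is waiting at time $t$, then some neighbor $j'$ satisfies*

$$\tilde n_j(t)\ge\tilde n_{j'}(t-\lambda)+b/2-1. \tag{16}$$

The stage is in round $m=\lfloor n_j(t)\rfloor+1$. Its backward input is produced in round $m$ of stage $j+1$. Its forward input is produced in round $m-b$ of stage $j-1$, or has already been delivered if $m\le b$. Waiting therefore implies $n_{j+1}(t-\lambda)<m$ or $n_{j-1}(t-\lambda)<m-b$. Either inequality gives (16).

*(ii) For neighbors $j$ and $j'$,*

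$$P_j(t)-P_{j'}(t-\lambda)\le\hat b/3+2\lambda .$$

Indeed, Lemma 3 gives $|P_j-P_{j'}|\le\theta\beta=\hat b/3$, and it bounds all slopes above by $1+\sigma\le2$.

*(iii) If $0\le t_0\le t$ and stage $j$ does not wait during $(t_0,t]$, then*

$$P_j(t)-P_j(t_0)\le n_j(t)-n_j(t_0)+3G\Delta .$$

On this interval, $\dot n_j=a_j(1-\ell_j)$. Over a complete epoch $k$, the integral of $a_j$ is $\frac\Delta2(a_j^{k-1}+a_j^k)$, and the integral of $a_j\ell_j$ is at most $\Delta d_j^k\le\Delta e_j^k$. So $P_j-n_j$ increases by at most $\frac\Delta2(a_j^k-a_j^{k-1})$. These bounds telescope to at most $\frac\Delta2(G+\nu)\le G\Delta$. On each of the at most two incomplete epochs, $\dot P_j-\dot n_j\le\nu/2+D\le G$. This proves (iii).

Now fix $T>0$. Let $M$ be the maximum of $P_j(t)-\tilde n_j(t)$ over all $j$ and $t\in[-\lambda,T]$, attained at $(j,t)$. Suppose that $M>3G\Delta$.

The difference is nonpositive up to time 0. Hence $t>0$, and by (iii), stage $j$ waits at some time in $(0,t]$. Let $t_0$ be the supremum of these times. By continuity, (16) holds at $t_0$ for some neighbor. Together with (ii), this yields

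$$P_j(t_0)-\tilde n_j(t_0)\le M+\frac{\hat b}3+2\lambda-\frac b2+1=M-\frac{\hat b}6 .$$

Fact (iii) then gives $M\le M-\hat b/6+3G\Delta$. This is impossible, because

$$4G\Delta\le\varepsilon\theta\beta\le\hat b/384. \tag{17}$$

Thus $M\le3G\Delta$. ∎

*Proof of Theorem 1:* Feasibility follows from (3) and Lemma 3. The policy is online because the shares in epoch $k$ depend only on earlier epochs.

Let $t$ lie in epoch $k$. Since $\|\nabla u^k\|_\infty\le\beta$, each coordinate of $u^k$ exceeds the mean by at most $\beta(S-1)/2$. With $K=b(S-1)$, Lemma 4 gives

$$\theta u_j^k\le75\,\Gamma\,\frac{I(t)}S+\frac K6 .$$

Since $z_j^k\le G$, we have $P_j(t)\ge t-\theta u_j^k-G\Delta$. By Lemma 5,

$$n_j(t)\ge\tilde n_j(t)-\frac K2\ge t-75\,\Gamma\,\frac{I(t)}S-\frac{2K}3-4G\Delta .$$

By (17), $4G\Delta\le K/3$, which proves (6). ∎

## Appendix B: Proof of Theorem 2

Take all transfer latencies to be zero. For $j<j'$, the dependencies give

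$$n_j\le n_{j'}+1,\qquad n_{j'}\le n_j+q_j-q_{j'}+1. \tag{18}$$

For the first inequality, $n_j>m-1$ means that backward pass $m$ has started at stage $j$. It has then finished at stage $j'$, so $n_{j'}>m-1$. For the second, $n_{j'}\ge m$ means that forward pass $m+q_{j'}$ has finished at stage $j'$. It has then finished at stage $j$, so $n_j\ge m+q_{j'}-q_j$.

*The interference.* Choose an integer $w\le S/2$ and a duration $\tau>0$ with $\rho\tau<1$. Divide time into hops of length $\tau$. In each hop the adversary targets a window $[y,y+w]$ of the model. A cycle consists of a downstream sweep $y=0,1,\dots,S-w-1$ and an upstream sweep $y=S-w,\dots,1$. Cycles repeat forever.

For a hop starting at time $t$, consider the slices at time $\max\{t-\tau_0,0\}$. They are either the initial slices or are determined by the speeds before $t$, so the following rule is well defined. Each worker whose slice is within distance $\rho(\tau_0+\tau)$ of the window gets speed $1/\kappa$ during the hop. All others get speed 1. By Assumption 3, every worker that holds part of the window during the hop is slowed.

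*Few workers are slowed.* When a worker is selected, the midpoint of its observed slice is within $w/2+1+\rho(\tau_0+\tau)$ of the window's center. During a sweep, the center advances by 1 per hop, while the observed midpoint moves by at most $\rho\tau$. So if a worker is selected in two hops of one sweep that are $l$ hops apart, then

$$l(1-\rho\tau)\le w+2+2\rho(\tau_0+\tau).$$

Each worker is therefore slowed in at most

$$N=\frac{w+4+2\rho\tau_0}{1-\rho\tau}$$

hops per sweep. The slowed worker-time in one cycle is at most $2SN\tau$. A cycle lasts $2(S-w)\tau$, so on average at most $2N$ workers are slowed.

*Progress is slow.* Let $Z(t)$ be the sum of $n_j(t)$ over the $w$ stages in the current window. Then $n(t)\le Z(t)/w$.

All work on the window is done by slowed workers. By (1), it increases $Z$ by at most $2SN\tau/\kappa$ per cycle.

By (18), an upstream shift of the window increases $Z$ by at most 1. A downstream shift from $y$ increases it by at most $q_{y+1}-q_{y+w+1}+1$. Each difference $q_j-q_{j+1}$ contributes to at most $w$ downstream shifts in a cycle. So the shifts add at most $wK+2S$ per cycle.

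Since $n$ is nondecreasing and $K\le bS$,

$$\limsup_{t\to\infty}\frac{n(t)}t\le\frac S{S-w}\Bigl(\frac N{\kappa w}+\frac b{2\tau}+\frac1{w\tau}\Bigr).$$

Taking first $w$ and then $S_0$ large makes the right side arbitrarily close to

$$\frac1{\kappa(1-\rho\tau)}+\frac b{2\tau}.$$

The infimum of this expression over admissible $\tau$ is $(\kappa^{-1/2}+\sqrt{b\rho/2})^2$. This proves the first claim, with $N_0=2N$.

Under (7), choose $\zeta$ so that the throughput bound is below 1. Then (2), with $\iota=N_0$, gives $\mathcal A=\Omega(S)$. ∎

## Appendix C: Proof of Theorem 3

Again take all latencies to be zero. Since $\mathcal A\ge1$, it suffices to prove

$$\mathcal A\ge\min\Bigl\{\frac S4,\ \frac{\kappa-1}{128\mu}\Bigr\}. \tag{19}$$

Both cases below use $\lceil x\rceil\le2\max\{1,x\}$.

*Case $\kappa\le16$.* If $\sigma<2\mu$, the right side of (19) is below 1. Otherwise let $M=\lceil2\mu S/\sigma\rceil\le S$, and give the first $M$ workers speed $1/\kappa$ forever.

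The remaining workers hold length at most $(S-M)(1+\mu)$. So the slow workers always hold $[0,X]$, where

$$X=M-\mu S\ge M(1-\sigma/2).$$

Weight each stage by its overlap with $[0,X]$, and sum (1) over the slow workers. This gives $X\,n(t)\le Mt/\kappa$. Hence

$$\frac{n(t)}t\le\frac{1-\sigma}{1-\sigma/2}\le1-\frac\sigma2,\qquad I(t)=\sigma Mt .$$

By (2), $\mathcal A\ge S/(2M)\ge\min\{S/4,\ \sigma/(8\mu)\}$. As $\sigma\ge(\kappa-1)/16$, (19) follows.

*Case $\kappa>16$.* Let $M=\lceil8\mu S/\kappa\rceil\le S$. Divide time into intervals of a length $\tau>0$ with $4\rho S\tau\le1$. At the start of each interval, choose for each stage $j\le M$ a worker holding a largest shard of it. Give the chosen workers speed $1/\kappa$ during the interval, and all others speed 1. This is well defined for an online policy, and $I(t)\le Mt$.

Let $N_j$ be the number of workers holding a positive shard of stage $j$ at the start of the interval. At least $(S-M)/(1+\mu)\ge S-M-\mu S$ workers hold part of $[M,S]$, and at most one of them also holds part of $[0,M]$. So at most $M+\mu S+1$ slices meet $[0,M]$ in positive length. Subdividing them at the $M-1$ interior stage boundaries gives

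$$\sum_{j\le M}N_j\le2M+\mu S .$$

The chosen shard of stage $j$ initially has length at least $1/N_j\ge1/S$. It shrinks by at most $2\rho\tau\le1/(2S)$, so its length stays at least $1/(2N_j)$. By (1), $s_j\le2N_j/\kappa$ throughout the interval. Therefore

$$\sum_{j\le M}s_j\le\frac{4M+2\mu S}\kappa\le\frac M2,$$

and $n(t)\le t/2$. By (2), $\mathcal A\ge S/(2M)\ge\min\{S/4,\ \kappa/(32\mu)\}$, which implies (19). ∎
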